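\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}

\title{Tight Randomness Bounds for Strongly Convex\\ Finite-Sum Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing an average of $n$ smooth strongly convex functions with condition number $\kappa\ge n$ takes about $n\sqrt{\kappa}\log(1/\epsilon)$ gradient queries deterministically and $\sqrt{n\kappa}\log(1/\epsilon)$ with randomization. The known optimal methods keep sampling throughout the run, so the number of random bits they consume grows polynomially in $\kappa$. We show that almost none of this randomness is needed. A new incremental method, which makes cyclic passes and changes its order only $O(\log(n/\epsilon))$ times, uses $O((n+\sqrt{n\kappa}\log n)\log(n/\epsilon))$ queries and $O(\log n\log(n/\epsilon))$ random bits in total, for every condition number and every dimension. With matching lower bounds, we prove that $\Theta(\log(S/\epsilon))$ bits are necessary and sufficient to reach expected relative error $\epsilon$ a factor $S$ faster than the deterministic rate, for every $S$ between a large constant and $n^{1/2-\eta}$, where $\eta>0$ is fixed. The transition is sharp: fewer than one bit per halving of the error gives only a constant speedup, and any larger rate gives a speedup polynomial in $n$. Without strong convexity, $O(\log^2 n)$ bits give the optimal randomized rate up to a factor $O(\log^2 n)$, at every accuracy.
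\end{abstract}

\section{INTRODUCTION}
Training a model on a fixed data set leads to the finite-sum problem
\begin{equation}\label{obj}
\min_{x\in\R^d}F(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
An algorithm accesses the components through the Incremental First-order Oracle (IFO), which answers a query $(x,i)$ with $[f_i(x),\nabla f_i(x)]$. It is given a point $x^0$ within distance $B$ of a minimizer $x^*$, and its complexity is the number of queries it needs to produce $\hat x$ with
\begin{equation}\label{goal}
\E F(\hat x)-F(x^*)\le\epsilon .
\end{equation}
When $F$ is $\mu$-strongly convex and the smoothness constant is $L$, we write
\[
\kappa=L/\mu,\qquad \Lambda=\log_2(\mu B^2/\epsilon).
\]
Thus $\Lambda$ is the number of times the error has to be halved.

Although the oracle is exact, coin flips reduce the complexity of \eqref{obj} by a factor as large as $\sqrt n$ \citep{ws}. Accordingly, the lower bounds in the literature are classified by the randomization they allow. \citet{ab} allow none. \citet{lz} let the indices be drawn from a fixed distribution, and \citet{as} and \citet{hannah} treat oblivious methods. \citet{zsh}, whose paper is our starting point, drop the fixed distribution in a coordinate-counting argument on a block-diagonal quadratic.

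These results describe the two ends of a scale, with no randomness at one end and an unlimited supply at the other. We ask what happens in between: \emph{how much randomness does the $\sqrt n$ speedup require?} One might expect that it must be renewed constantly. Once the iterate depends on a sample, that sample no longer gives an unbiased gradient, and accelerated methods can amplify small perturbations exponentially \citep{ak}. We prove that a logarithmic total suffices, however ill-conditioned the problem is.

\subsection{Two Cases to Study}
We use the two settings of \citet{zsh}, with convex components in both.

\textbf{Case (1):} Every $f_i$ is $\mu$-strongly convex and $L$-smooth. Accelerated gradient descent (AGD) needs $O(n\sqrt\kappa\log(1/\epsilon))$ queries. SVRG \citep{svrg} needs $O((n+\kappa)\log(1/\epsilon))$, and Katyusha \citep{katyusha} and the method of \citet{lz} need $O((n+\sqrt{n\kappa})\log(1/\epsilon))$. For large $\kappa$ and small $\epsilon$, \citet{ws} prove that AGD is optimal among deterministic methods and Katyusha among randomized ones. These randomized methods draw a fresh index at every inner step.

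Several lines of work reuse randomness. Variance reduction with shuffled orders is analyzed by \citet{shamir}, \citet{huang} and \citet{malinovsky}, but their bounds do not reach $\sqrt{n\kappa}$ when $\kappa\gg n$. Closest to our question, \citet{jin} reuse one sequence of sampled indices in all subproblems of an accelerated proximal point method. They protect the sequence by adding a fresh random vector of $\R^d$ to the solution of each subproblem, so the number of random bits still grows with $\kappa$ and $d$. General derandomization tools \citep{newman,nisan} give seed lengths that depend on the input length or the memory, and hence on $d$.

\textbf{Case (2):} $F$ is $\mu$-strongly convex and $\{f_i\}_{i=1}^n$ is $L$-average smooth. For $\kappa\ge\sqrt n$, the rate $n^{3/4}\sqrt\kappa\log(1/\epsilon)$ of KatyushaX \citep{katyushax} is matched by lower bounds for linear-span methods \citep{zg,zsh}. The hard instance of \citet{zsh} has convex components. KatyushaX also samples at every step.

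Table \ref{bounds} compares the bounds in Case (1).

\begin{table}[t]
\caption{IFO queries and total random bits in Case (1), for $\kappa\gg n$ and small $\epsilon$. In the last row $\eta\in(0,1/2)$ is fixed and $n$ is large.}
\label{bounds}
\begin{center}
\renewcommand\arraystretch{1.4}
\begin{tabular}{|l|c|c|}
\hline
 & IFO queries & Random bits\\ \hline
AGD (optimal if deterministic) & $\Theta(n\sqrt\kappa\,\Lambda)$ & $0$\\ \hline
Katyusha (optimal) & $\Theta(\sqrt{n\kappa}\,\Lambda)$ & $O(\sqrt{n\kappa}\,\Lambda\log n)$\\ \hline
Theorem \ref{upper} & $O(\sqrt{n\kappa}\,\Lambda\log n)$ & $O(\Lambda\log n)$\\ \hline
Theorem \ref{tight} & $n^{1/2+\eta}\sqrt\kappa\,\Lambda$ & $\Theta(\Lambda+\log n)$, optimal\\ \hline
\end{tabular}
\end{center}
\end{table}

\subsection{Our Contributions}
\begin{itemize}
\item We give a method that attains the optimal randomized rate up to logarithmic factors in $n$ and whose total number of random bits is independent of $\kappa$ and $d$. It runs long sequences of identical cyclic passes and reshuffles $O(\Lambda+\log n)$ times.
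\item We determine the number of random bits needed for a speedup $S$ over the deterministic rate. It is $\Theta(\Lambda+\log S)$ on almost the whole range of possible speedups, and $(1+o(1))\Lambda$ for slowly growing $S$.
\item We extend the upper bound to Case (2), to smooth convex sums, and to Lipschitz sums with proximal oracles. In the last two settings the number of bits does not depend on $\epsilon$ either.
\item The main new tool is a deterministic sweep along a skip list (Lemma \ref{sweep}). It makes accelerated progress on a convex relaxation of \eqref{obj} for \emph{every} order. The order affects only the accuracy of the relaxation, through one list of vectors that is fixed before the order is drawn. No independence between the iterates and the order is required.
\end{itemize}
Several ingredients are classical. The relaxation is an augmented Lagrangian \citep{rockafellar} with a consensus penalty, as in decentralized optimization \citep{li}, placed on the tree of \citet{fenwick}. The momentum scheme is Nesterov's in the form of \citet{tseng}, and the orders come from universal hashing \citep{cw}. Measuring an order by partial sums of gradients at the optimum is familiar from shuffled SGD \citep{mishchenko}. Our lower bounds adapt the hidden-link chain and the insensitive links of \citet{ws} and combine them with a direct sum of finite chains, as in \citet{lz} and \citet{zsh}.

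\section{PRELIMINARIES}
Throughout, $n\ge2$, $[m]=\{1,\dots,m\}$, and norms are Euclidean.

\begin{definition}
A differentiable function $f$ is $(\mu,L)$-smooth if it is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz. The family $\{f_i\}_{i=1}^n$ is $L$-average smooth if $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$ for all $x,y$.
\end{definition}

\begin{definition}
An $r$-bit method with $K$ queries consists, in each dimension $d$, of $2^r$ deterministic Borel algorithms, called seeds, one of which is chosen uniformly at random. Each seed makes at most $K$ IFO queries and outputs a point. Seeds may know $n,L,\mu,B,\epsilon$ and may choose indices and points adaptively, with no span restriction. The method is index-oblivious if the sequence of indices queried by each seed does not depend on the oracle's answers.
\end{definition}

We use two standard facts about a convex function $f$ with $L$-Lipschitz gradient. The first is \citep[Theorem 2.1.5]{nesterov}
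\begin{equation}\label{coco}
\|\nabla f(x)-\nabla f(y)\|^2\le 2L\big(f(x)-f(y)-\langle\nabla f(y),x-y\rangle\big).
\end{equation}
The second is that $k$ gradient evaluations of AGD, started at $x$, produce $x'$ with \citep[Theorem 4.4]{bt}
\begin{equation}\label{agd}
f(x')-f(x^*)\le 2L\|x-x^*\|^2/(k+1)^2
\end{equation}
for every minimizer $x^*$ of $f$.

Our method is built on the following graph. Let $m=2^h$ with $h\ge1$. For $j\in[m]$, let $w(j)$ be the largest power of two dividing $j$, and put
\[
P(j)=\{j-2^l:\ 1\le 2^l\le w(j)\},\qquad I_j=\{j-w(j)+1,\dots,j\}.
\]
The \emph{skip list} is the directed graph on $\{0,1,\dots,m\}$ with an arc $k\to j$ for each $k\in P(j)$. It has two properties.
\begin{itemize}
\item[(G1)] Its arcs are partitioned into the $h+1$ paths $0\to2^l\to2\cdot2^l\to\dots\to m$, for $l=0,\dots,h$.
\item[(G2)] The arcs $j\to j+w(j)$, for $1\le j<m$, form a tree on $[m]$ with root $m$. The subtree rooted at $j$ is $I_j$.
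\end{itemize}
Property (G1) is immediate. For (G2), the children of $j$ are the numbers $j-2^l$ with $2^l<w(j)$. Their intervals $I_{j-2^l}=\{j-2^{l+1}+1,\dots,j-2^l\}$ partition $I_j\setminus\{j\}$, and the claim follows by induction.

\section{MAIN RESULTS}
We state the upper bound first, then the lower bounds, and then the characterization that follows from them.

\begin{theorem}\label{upper}
Consider Case (1) with $\Lambda\ge1$. For all integers $1\le b\le h\le\log_2n$, there is an explicit index-oblivious method that achieves \eqref{goal} with
\[
K=O\Big(n\big(1+h\sqrt{2^{\,b-h}\kappa}\big)(\Lambda+h)\Big)\ \text{ queries and }\ r=h\Big\lceil\frac{\Lambda+2h+3}{b}\Big\rceil\ \text{ random bits}.
\]
The implied constant is absolute. In particular, $b=1$ and $h=\lfloor\log_2n\rfloor$ give
\[
K=O\big((n+\sqrt{n\kappa}\log n)(\Lambda+\log n)\big),\qquad r=O\big((\Lambda+\log n)\log n\big).
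\]
\end{theorem}
The method stores $O(2^h)$ vectors and performs $O(1)$ vector operations per query on average. It uses $B$ and $\epsilon$ only through $\Lambda$.

\begin{theorem}\label{lower}
Let $\kappa\ge6$, let $\mathcal M$ be an $r$-bit method with $K$ queries, and put $\zeta=36K/(n\sqrt\kappa)$.
\begin{itemize}
\item[(a)] For any $\nu$ seeds of $\mathcal M$, there is an instance of Case (1) on which each of them has $F(\hat x)-F(x^*)\ge 2^{-4}\mu B^2e^{-\nu\zeta}$.
\item[(b)] If $\mathcal M$ is index-oblivious, there is an instance of Case (1) on which every seed has $F(\hat x)-F(x^*)\ge2^{-r-4}\mu B^2e^{-\zeta}$.
\end{itemize}
\end{theorem}

With $r=0$, part (a) recovers the deterministic bound $\Omega(n\sqrt\kappa\,\Lambda)$. We measure speedups against it. Let $r(S)$ be the least $r$ for which some $r$-bit method achieves \eqref{goal} on all instances of Case (1) with at most $n\sqrt\kappa\,\Lambda/S$ queries. Write $n_*=\min\{n,\kappa\}$. For small $\epsilon$, Katyusha corresponds to $S$ of order $\sqrt{n_*}$.

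\begin{theorem}\label{tight}
Let $\Lambda\ge10$.
\begin{itemize}
\item[(a)] For every $\eta\in(0,1/2)$ there is $S_0$ such that, whenever $S_0\le S\le n_*^{1/2-\eta}$,
\[
r(S)=\Theta(\Lambda+\log S).
\]
The implied constants depend only on $\eta$.
\item[(b)] If $S\to\infty$ and $\log S=o(\min\{\Lambda,\log n_*\})$, then $r(S)=(1+o(1))\Lambda$.
\end{itemize}
\end{theorem}

The bounds also locate a threshold. Allow $c\Lambda$ bits and let $\epsilon\to0$. If $c<1$, the speedup is asymptotically at most $52/(1-c)$, by \eqref{rlow} below. If $c>1$, Theorem \ref{upper} with $h=\lfloor\log_2n_*\rfloor$ and $b=\lfloor h/c\rfloor+1$ gives a speedup $\Omega(n_*^{(1-1/c)/2}/\log n_*)$.

Standard reductions carry the upper bound to other classes.

\begin{corollary}\label{ext}
Let every $f_i$ be convex. Then \eqref{goal} can be achieved
\begin{itemize}
\item[(a)] with $O(n\log n+\sqrt{nLB^2/\epsilon}\,\log^2n)$ queries and $O(\log^2n)$ bits, if every $f_i$ is $L$-smooth;
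\item[(b)] with $O(n\log n+\sqrt n\,GB\epsilon^{-1}\log^2n)$ component proximal queries and $O(\log^2n)$ bits, if every $f_i$ is $G$-Lipschitz;
\item[(c)] with $O((n\log n+n^{3/4}\sqrt\kappa\log^2n)\Lambda)$ queries and $O(\Lambda\log^2n)$ bits, in Case (2) with $\Lambda\ge1$.
\end{itemize}
\end{corollary}
Parts (a) and (b) are within a factor $O(\log^2 n)$ of the optimal randomized rates $n+\sqrt{nLB^2/\epsilon}$ and $n+\sqrt nGB/\epsilon$ that \citet{ws} identify for small $\epsilon$.

\textbf{Remark.} Theorem \ref{tight} concerns expected error under a fixed query budget, and it covers all methods. For index-oblivious methods, including SVRG, Katyusha and ours, its lower bounds hold even if on each instance only \emph{one} seed has to reach error $\epsilon$. Under this weak requirement, the term $\Omega(\log S)$ still holds for all methods.

\section{PROOFS OF MAIN RESULTS}
This section proves the theorems from five lemmas, which are proved in the Appendix.

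\subsection{Proof of Theorem \ref{upper}}\label{sec:upper}
\textbf{Grouping.} Let $m=2^h$. Partition $[n]$ into groups $G_1,\dots,G_m$ of size at most $\lceil n/m\rceil\le2n/m$, and set
\[
\phi_i(x)=\frac\mu2\|x\|^2+\frac mn\sum_{k\in G_i}\Big(f_k(x)-\frac\mu2\|x\|^2\Big).
\]
Each $\phi_i$ is $(\mu,2L)$-smooth, and $F=\frac1m\sum_i\phi_i$. A \emph{pass} evaluates one gradient of each $\phi_i$ and costs $n$ queries.

The method keeps one copy $x_i$ of the variable for each $\phi_i$. Its progress is measured by
\[
\cE=\frac1m\sum_{i=1}^m\big[\phi_i(x_i)-\phi_i(x^*)-\langle\nabla\phi_i(x^*),x_i-x^*\rangle\big].
\]
If all copies equal $x$, then $\cE=F(x)-F(x^*)$. By strong convexity and Jensen's inequality, the average $\bar x$ of the copies always satisfies
\begin{equation}\label{dist}
\|\bar x-x^*\|^2\le2\cE/\mu .
\end{equation}

\textbf{The relaxation.} Fix a permutation $\pi$ of $[m]$, vectors $u_1,\dots,u_m$ with sum zero, and $\beta\ge2L$. While $\pi$ is fixed we index the copies by position, so that the $j$-th entry of $X=(x_1,\dots,x_m)$ belongs to $\phi_{\pi(j)}$. Define $\psi_j(x)=\phi_{\pi(j)}(x)-\langle u_{\pi(j)},x\rangle$ and
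\[
Q(X)=\frac\beta2\sum_{j=1}^{m-1}\|x_j-x_{j+w(j)}\|^2,\qquad
\Phi(X)=\sum_{j=1}^m\psi_j(x_j)+Q(X).
\]
The function $\Phi$ is convex for every $\pi$. We write $\mathbf 1x=(x,\dots,x)$ and $X^*=\mathbf 1x^*$. Note that $X^*$ need not minimize $\Phi$.

\textbf{The sweep.} Given $Z=(z_1,\dots,z_m)$, set $\delta_0=0$ and compute, for $j=1,\dots,m$ in turn,
\begin{equation}\label{sweepdef}
p_j=\frac1{|P(j)|}\sum_{k\in P(j)}\delta_k,\qquad
g_j=\nabla\psi_j(z_j+p_j)+\nabla_jQ(Z),\qquad
\delta_j=p_j-\frac{g_j}{2\beta|P(j)|}.
\end{equation}
Thus each copy inherits the mean displacement of its predecessors and then takes a gradient step. A sweep is one pass. Write $\delta=(\delta_1,\dots,\delta_m)$ and $g=(g_1,\dots,g_m)$.

\begin{lemma}\label{sweep}
Let $\alpha=\beta(h+1)$. Then $\sum_jg_j=-2\alpha\delta_m$, and for every $Y\in(\R^d)^m$,
\[
\Phi(Z+\delta)\le\Phi(Y)+\langle g,Z-Y\rangle-\alpha\|\delta_m\|^2 .
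\]
\end{lemma}
This is the descent inequality for a step of size $1/(2\alpha)$ on the \emph{sum} of $m$ functions. A full-gradient step on that sum could only have size $O(1/(mL))$.

\textbf{Acceleration.} Let $\tau_0=1$, and define $\tau_k\in(0,1)$ by $\tau_k^2=(1-\tau_k)\tau_{k-1}^2$. A \emph{run} of length $N$ from $x$ sets $v^0=x$ and $X^0=\mathbf 1x$. For $k=0,\dots,N-1$, it performs a sweep at $Z$ and updates as follows:
\begin{equation}\label{rundef}
Z=(1-\tau_k)X^k+\tau_k\mathbf 1v^k,\qquad X^{k+1}=Z+\delta,\qquad v^{k+1}=v^k+\delta_m/\tau_k .
\end{equation}
It returns the copies $X^N$. To state its guarantee, put
\[
e_i=\nabla\phi_i(x^*)-u_i,\qquad D_\pi(e)=\sum_{j=1}^{m-1}\Big\|\sum_{k\in I_j}e_{\pi(k)}\Big\|^2 .
\]
The vectors $e_i$ sum to zero.

\begin{lemma}\label{run}
For every $\pi$, every $x$ and every $N\ge1$, the copies returned by a run satisfy
\[
\cE\le\frac{4\beta(h+1)}{m(N+1)^2}\|x-x^*\|^2+\frac{D_\pi(e)}{2\beta m}.
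\]
\end{lemma}
Everything so far is deterministic, and $D_\pi(e)$ involves no iterate of the run. Randomness is used only to make this one number small.

\begin{lemma}\label{hash}
There is an explicit random permutation $\pi$ of $[m]$, generated from $h$ random bits, such that $\E D_\pi(e)\le2h\sum_i\|e_i\|^2$ for all fixed $e_1,\dots,e_m$ with sum zero. A uniformly random permutation satisfies the same bound.
\end{lemma}

\textbf{One stage.} Choose
\[
\beta=2^{b+4}hL,\qquad N=\Big\lceil4\sqrt{\beta(h+1)/(m\mu)}\,\Big\rceil=O\big(1+h\sqrt{2^{\,b-h}\kappa}\big).
\]
A stage starts from copies $x_1,\dots,x_m$, indexed by component, and has three steps.
\begin{enumerate}
\item In one pass, compute $u_i=\nabla\phi_i(x_i)-\frac1m\sum_k\nabla\phi_k(x_k)$.
\item Draw $\pi$ as in Lemma \ref{hash}, using $h$ fresh bits.
\item With $u$ and $\pi$ fixed, perform $b+1$ runs of length $N$, each started from the average of the current copies.
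\end{enumerate}
Let $\cE_{\rm in}$ and $\cE_{\rm out}$ be the values of $\cE$ before and after the stage. By \eqref{dist}, Lemma \ref{run} and the choice of $N$, each run replaces $\cE$ by at most $\cE/2+D_\pi(e)/(2\beta m)$. Hence
\[
\cE_{\rm out}\le2^{-b-1}\cE_{\rm in}+\frac{D_\pi(e)}{\beta m}.
\]
The list $e$ is obtained from the list $(\nabla\phi_i(x^*)-\nabla\phi_i(x_i))_i$ by subtracting its mean. So \eqref{coco}, with constant $2L$, gives $\sum_i\|e_i\|^2\le4Lm\,\cE_{\rm in}$. Moreover, $e$ is determined before $\pi$ is drawn. Conditionally on the earlier stages, Lemma \ref{hash} therefore yields
\begin{equation}\label{stage}
\E\,\cE_{\rm out}\le\Big(2^{-b-1}+\frac{8hL}{\beta}\Big)\cE_{\rm in}=2^{-b}\cE_{\rm in}.
\end{equation}

\textbf{The complete method.} Let $N_0=\lceil\sqrt{\kappa/m}\rceil$. Take $N_0$ steps of AGD on $F$ from $x^0$, and set all copies equal to the result. By \eqref{agd}, we then have $\cE\le2m\mu B^2$. Next perform $R=\lceil(\Lambda+2h+3)/b\rceil$ stages. Finally, take $N_0$ steps of AGD from the average $\bar x$ of the copies, and output the result $\hat x$. By \eqref{agd}, \eqref{dist} and \eqref{stage},
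\[
\E F(\hat x)-F(x^*)\le2m\mu\,\E\|\bar x-x^*\|^2\le4m\cdot2^{-bR}\cdot2m\mu B^2\le2^{-\Lambda}\mu B^2=\epsilon .
\]
The method uses $hR$ bits and $2N_0+R(1+(b+1)N)$ passes. Since $bR\le\Lambda+3h+3$, the query bound follows. The indices depend only on the permutations, so the method is index-oblivious. \qed

\subsection{Proof of Theorem \ref{lower}}\label{sec:lower}
Both parts use one family of instances, with $x^0=0$. Fix integers $J,t\ge1$ and orthonormal vectors $v_{s,k}$ for $s\in[J]$ and $k\in[2t]$. Let $q\in(0,1)$ solve $q+1/q=2+32/\kappa$. Choose $c>0$ so that
\[
x^\circ=c\sum_{s,k}q^kv_{s,k}\quad\text{satisfies}\quad\|x^\circ\|^2=B^2/2 .
\]
Write $\xi_{s,k}=\langle v_{s,k},x\rangle$, with $\xi_{s,0}=c$ and $\xi_{s,2t+1}=0$, and let $\sigma(x)=\sqrt{B^2+\|x\|^2}$.

For $k\le2t$, let $A_{s,k}\subset[n]$ have size at most $n/2$, with $A_{s,k}=\emptyset$ for $k>t$. Put $\omega_{i,s,k}=0$ if $i\in A_{s,k}$, and $\omega_{i,s,k}=n/(n-|A_{s,k}|)$ otherwise. Also put $\omega_{i,s,2t+1}=1-q$. For $\theta\ge0$, define
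\begin{equation}\label{hard}
f_i(x)=\mu\|x\|^2+\frac L{32}\sum_{s=1}^J\sum_{k=1}^{2t+1}\omega_{i,s,k}\big(\xi_{s,k-1}-\xi_{s,k}-\theta\sigma(x)\big)_+^2 .
\end{equation}
We call the $(s,k)$ term \emph{link $k$ of chain $s$}. A point $x$ is \emph{$(s,k)$-blind} if $|\xi_{s,k'}|\le\theta\sigma(x)/2$ for all $k\le k'\le2t$. The construction has the following property.
\begin{itemize}
\item[(H)] If $i\in A_{s,k}$ and $x$ is $(s,k)$-blind, then links $k,\dots,2t+1$ of chain $s$ contribute nothing to $f_i(x)$ or $\nabla f_i(x)$.
\end{itemize}
Indeed, link $k$ has weight zero, and the arguments of the later links are nonpositive.

\begin{lemma}\label{instance}
Let $\kappa\ge6$. There is $\theta>0$, independent of $d$, the vectors $v_{s,k}$ and the sets $A_{s,k}$, such that every $f_i$ in \eqref{hard} is $(\mu,L)$-smooth, $\|x^*\|\le B$, and every point $x$ that is $(s,t)$-blind for some $s$ satisfies
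\[
F(x)-F(x^*)\ge\frac{\mu B^2}{16J}\,e^{-12(t-1)/\sqrt\kappa}.
\]
\end{lemma}
Fix this $\theta$. A sequence of at most $K'$ queries splits into $t=\lfloor K'/\lfloor n/2\rfloor\rfloor+1$ consecutive \emph{rounds} of at most $n/2$ queries each, and $t-1\le3K'/n$.

\textbf{Part (a).} Take $J=1$, $K'=\nu K$ and $d\ge\nu(K+1)+2t$. Run the $\nu$ seeds one after another, and split the combined sequence of queries into rounds. In round $k$, answer with \eqref{hard} restricted to links $1,\dots,k-1$. These answers involve only $v_{1,k'}$ and $A_{1,k'}$ for $k'<k$.

At the end of round $k$, let $A_{1,k}$ be the set of indices queried in that round. If $k<t$, choose $v_{1,k}$ orthogonal to the earlier vectors and to all points queried so far. After round $t$, choose $v_{1,t},\dots,v_{1,2t}$ in the same way and also orthogonal to the $\nu$ outputs.

Every query of round $k$ is then $(1,k)$-blind, so by (H) all answers agree with the completed instance. All outputs are $(1,t)$-blind, and Lemma \ref{instance} gives the claim.

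\textbf{Part (b).} Take $J=2^r$ and $K'=K$, so that there is one chain for each seed. Choose $d$ with
\[
d-2tJ>8tJ(K+1)/\theta^2 .
\]
Let $A_{s,k}$ be the set of indices that seed $s$ queries in its $k$-th round. These sets are known in advance because $\mathcal M$ is index-oblivious. Draw the orthonormal family $(v_{s,k})$ uniformly at random.

For each $s$, consider the modified execution of seed $s$ in which round $k$ is answered with links $k,\dots,2t+1$ of chain $s$ deleted. Count the output as a point of round $t$. A point $x$ of round $k$ is then determined by the vectors of the other chains and by $v_{s,1},\dots,v_{s,k-1}$. Conditionally on these, each $v_{s,k'}$ with $k'\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-2tJ$. By Chebyshev's inequality,
\[
\Pr\big(|\langle v_{s,k'},x\rangle|>\theta\sigma(x)/2\big)\le\frac4{\theta^2(d-2tJ)}.
\]
There are at most $2tJ(K+1)$ such events, so for some family none of them occurs. Fix that family. By (H) and induction over the queries, the true execution of every seed coincides with its modified execution. Hence the output of seed $s$ is $(s,t)$-blind, and Lemma \ref{instance} applies. \qed

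\subsection{Proof of Theorem \ref{tight}}
\textbf{Lower bounds.} In both parts we may assume $\kappa\ge6$ and $S\ge208$. Suppose that an $r$-bit method achieves \eqref{goal} with $K\le n\sqrt\kappa\,\Lambda/S$. Then $e^{-\zeta}\ge2^{-52\Lambda/S}$. Any $\nu\le2^r$ seeds carry probability $\nu2^{-r}$, so Theorem \ref{lower}(a) gives $\nu2^{-r-4}2^{-52\nu\Lambda/S}\le2^{-\Lambda}$. That is,
\begin{equation}\label{rlow}
r\ge\log_2\nu+(1-52\nu/S)\Lambda-4\qquad\text{for all integers }1\le\nu\le2^r .
\end{equation}
The choice $\nu=1$ proves the lower bound in (b). If $2^r\le S/104$, then $\nu=2^r$ would give $0\ge\Lambda/2-4$, which is false. So we may take $\nu=\lfloor S/104\rfloor$ and obtain $r\ge\log_2\lfloor S/104\rfloor+\Lambda/10$. This proves the lower bound in (a).

For the Remark, suppose that only one seed has to succeed on each instance. The case $\nu=2^r$ of \eqref{rlow} still follows from Theorem \ref{lower}(a). For index-oblivious methods, the case $\nu=1$ follows from Theorem \ref{lower}(b).

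\textbf{Upper bounds.} If $2^h\le n_*$, Theorem \ref{upper} gives, for an absolute constant $C\ge1$,
\[
K\le Ch^22^{-(h-b)/2}\,n\sqrt\kappa\,\Lambda,\qquad r\le\frac hb(\Lambda+2h+3)+h .
\]
It therefore suffices to ensure $2^{(h-b)/2}\ge Ch^2S$.

For (a), take $h=\lfloor\log_2S/(1/2-\eta)\rfloor$ and $b=\lceil\eta h\rceil$. Then $2^h\le n_*$ and $2^{(h-b)/2}/S\ge2^{\eta h/2-1}$, which exceeds $Ch^2$ once $S\ge S_0(\eta)$. Also $r\le(\Lambda+2h+3)/\eta+h=O(\Lambda+\log S)$.

For (b), take
\[
h=\Big\lfloor\sqrt{\log_2S\cdot\min\{\Lambda,\log_2n_*\}}\Big\rfloor,\qquad b=h-\lceil2\log_2(Ch^2S)\rceil .
\]
Then $h=o(\Lambda)$, $b=(1-o(1))h$, and eventually $2^h\le n_*$. Hence $r\le(1+o(1))\Lambda$. \qed

\subsection{Proof of Corollary \ref{ext}}
For $\lambda>0$, add $\frac\lambda2\|x-x^0\|^2$ to each convex $L$-smooth component. The minimizer of the new sum is no farther from $x^0$ than $x^*$ is. Theorem \ref{upper} with $\Lambda=b=1$ and $h=\lfloor\log_2n\rfloor$ therefore gives
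\begin{equation}\label{reg}
\E F(\hat x)-F(x^*)\le\lambda\|x^0-x^*\|^2
\end{equation}
with $O(n\log n+\sqrt{nL/\lambda}\log^2n)$ queries and $O(\log^2n)$ bits. The choice $\lambda=\epsilon/B^2$ proves (a).

For (b), replace $f_i$ by its Moreau envelope $\tilde f_i$ with smoothness $L=G^2/\epsilon$. One proximal query gives $\nabla\tilde f_i$, and $\tilde f_i\le f_i\le\tilde f_i+\epsilon/2$ \citep[Lemma 1]{ws}. Regularize with $\lambda=\epsilon/B^2$. Comparing objective values with $x^*$ shows that the regularized minimizer lies within $\sqrt2B$ of $x^0$. The same application of Theorem \ref{upper} solves the regularized problem to expected error $\epsilon$, and hence \eqref{obj} to expected error $2\epsilon$. Rescaling $\epsilon$ proves (b).

For (c), average smoothness makes each $f_i$ $\sqrt nL$-smooth. Apply \eqref{reg} with this constant and $\lambda=\mu/4$. Strong convexity of $F$ gives $\E\|\hat x-x^*\|^2\le\frac12\|x^0-x^*\|^2$. Repeating the procedure $\lceil\Lambda\rceil$ times, each time from the last output, achieves \eqref{goal}. \qed

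\section{CONCLUSION}
The polynomial gap between deterministic and randomized finite-sum optimization is closed, up to logarithmic factors, by a polylogarithmic number of random bits. That number depends on neither the condition number nor the dimension. For speedups up to $n_*^{1/2-\eta}$, we have determined it up to a constant factor.

Three questions are not settled here. First, within polylogarithmic factors of the optimal query complexity, our bounds on the number of bits differ by a factor of up to $\log n$, and we do not know whether the factor $\log n$ in the query bound can be removed. Second, if only a constant success probability is required, we prove the lower bound $\Omega(\Lambda)$ only for index-oblivious methods. Third, the sweep relies on the convexity of each component, so our upper bounds do not cover Case (2) with nonconvex components.

\newpage
\appendix
\part*{Appendix}

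\section{Proof of Lemmas in Section \ref{sec:upper}}
\subsection{Proof of Lemma \ref{sweep}}
By \eqref{sweepdef},
\[
g_j=-2\beta\sum_{k\in P(j)}(\delta_j-\delta_k).
\]
Sum over $j$ and telescope along the $h+1$ paths of (G1). Since $\delta_0=0$, we get $\sum_jg_j=-2\alpha\delta_m$.

Let $V=\sum_{k\to j}\|\delta_j-\delta_k\|^2$, where the sum is over all arcs. The identity $2\langle\delta_j-\delta_k,\delta_j\rangle=\|\delta_j-\delta_k\|^2+\|\delta_j\|^2-\|\delta_k\|^2$ and the same telescoping give
\begin{equation}\label{energy}
\langle g,\delta\rangle=-\beta V-\alpha\|\delta_m\|^2 .
\end{equation}
Each $\psi_j$ is convex and $2L$-smooth. Applying both properties at the query point $z_j+p_j$, we obtain
\[
\psi_j(z_j+\delta_j)\le\psi_j(y_j)+\langle\nabla\psi_j(z_j+p_j),\,z_j+\delta_j-y_j\rangle+L\|\delta_j-p_j\|^2 .
\]
By Jensen's inequality, $\|\delta_j-p_j\|^2\le\sum_{k\in P(j)}\|\delta_j-\delta_k\|^2$. So the last terms add up to at most $LV\le\beta V/2$.

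The penalty $Q$ is a convex quadratic form, and $Q(\delta)\le\beta V/2$ because the tree edges are arcs of the skip list. Hence
\[
Q(Z+\delta)=Q(Z)+\langle\nabla Q(Z),\delta\rangle+Q(\delta)\le Q(Y)+\langle\nabla Q(Z),Z+\delta-Y\rangle+\beta V/2 .
\]
Adding these inequalities gives
\[
\Phi(Z+\delta)\le\Phi(Y)+\langle g,Z-Y\rangle+\langle g,\delta\rangle+\beta V .
\]
Substituting \eqref{energy} completes the proof.

\subsection{Proof of Lemma \ref{run}}
Let $\Delta_k=\Phi(X^k)-\Phi(X^*)$, which may have either sign. Apply Lemma \ref{sweep} with $Y=(1-\tau_k)X^k+\tau_kX^*$. Then $Z-Y=\tau_k\mathbf 1(v^k-x^*)$, so $\langle g,Z-Y\rangle=-2\alpha\tau_k\langle\delta_m,v^k-x^*\rangle$. By convexity of $\Phi$ and \eqref{rundef},
\begin{align*}
\Delta_{k+1}&\le(1-\tau_k)\Delta_k-2\alpha\tau_k\langle\delta_m,v^k-x^*\rangle-\alpha\|\delta_m\|^2\\
&=(1-\tau_k)\Delta_k+\alpha\tau_k^2\big(\|v^k-x^*\|^2-\|v^{k+1}-x^*\|^2\big).
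\end{align*}
Divide by $\tau_k^2$. The coefficient $(1-\tau_k)/\tau_k^2$ is zero for $k=0$ and equals $1/\tau_{k-1}^2$ for $k\ge1$, so the inequalities telescope. The recursion also gives $1/\tau_k\ge1/\tau_{k-1}+1/2$, and hence $\tau_{N-1}\le2/(N+1)$. Therefore
\begin{equation}\label{gap}
\Delta_N\le\frac{4\alpha\|x-x^*\|^2}{(N+1)^2}.
\end{equation}

Now write $X^N=(x_1,\dots,x_m)$. Since $\nabla\psi_j(x^*)=e_{\pi(j)}$ and these vectors sum to zero,
\[
\Delta_N=m\cE+\sum_{k=1}^m\langle e_{\pi(k)},x_k-x_m\rangle+Q(X^N).
\]
By (G2), $x_k-x_m$ is the sum of $x_j-x_{j+w(j)}$ over all $j<m$ with $k\in I_j$. Thus
\[
\Delta_N-m\cE=\sum_{j<m}\Big[\Big\langle\sum_{k\in I_j}e_{\pi(k)},\,x_j-x_{j+w(j)}\Big\rangle+\frac\beta2\|x_j-x_{j+w(j)}\|^2\Big]\ge-\frac{D_\pi(e)}{2\beta},
\]
where we completed the square in each term. Together with \eqref{gap}, this proves the lemma.

\subsection{Proof of Lemma \ref{hash}}
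Fix a basis of the field $\mathbb F_{2^h}$ over $\mathbb F_2$, and identify $j\in[m]$ with the element whose coordinates are the binary digits of $j-1$. For $a\ne0$, let $\pi_a(j)=a^{-1}j$, so that component $i$ is placed at position $ai$.

Call the sets $\{k2^l+1,\dots,(k+1)2^l\}$ the blocks of level $l$. They are the cosets of an additive subgroup $U_l$ of size $2^l$. Distinct components $i,i'$ lie in the same block of level $l$ exactly when $a(i-i')\in U_l$. For a uniform nonzero $a$, this has probability $\rho_l=(2^l-1)/(m-1)$. The probability is the same for a uniformly random permutation. In either case,
\[
\E\sum_{I\text{ of level }l}\Big\|\sum_{k\in I}e_{\pi(k)}\Big\|^2=(1-\rho_l)\sum_i\|e_i\|^2+\rho_l\Big\|\sum_ie_i\Big\|^2\le\sum_i\|e_i\|^2 .
\]
The sets $I_j$ with $j<m$ are distinct blocks of levels $0,\dots,h-1$, so $\E D_\pi(e)\le h\sum_i\|e_i\|^2$.

To use exactly $h$ bits, draw $a$ uniformly from $\mathbb F_{2^h}$ and replace $0$ by $1$. Each nonzero value then has probability at most $2/(m-1)$. Since $D_\pi(e)\ge0$, the expectation at most doubles.

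\section{Proof of Lemmas in Section \ref{sec:lower}}
\subsection{Proof of Lemma \ref{instance}}
Let $0\le\theta\le1$. In this proof, the constants in $O(\theta)$ depend only on $L,\mu,B,J,t$.

\textbf{Smoothness.} Each link is a multiple of $\chi=\frac12(\ell)_+^2$, where $\ell(x)=\langle y,x\rangle+c'-\theta\sigma(x)$, $\|y\|\le\sqrt2$ and $c'\in\{0,c\}$. The gradient $\nabla\chi=(\ell)_+\nabla\ell$ is locally Lipschitz. Along any line, the second derivative of $\chi$ is given almost everywhere by the quadratic form
\[
\mathbf 1_{\{\ell>0\}}\big(\nabla\ell\,\nabla\ell^{T}-\theta\ell\,\nabla^2\sigma\big).
\]
We have $\|\nabla\sigma\|\le1$, $0\preceq\nabla^2\sigma\preceq I/\sigma$ and $\ell\le(\sqrt2+c/B)\sigma$. So this form differs from $\mathbf 1_{\{\ell>0\}}yy^{T}$ by $O(\theta)$ in operator norm, uniformly in $x$.

The weights lie in $[0,2]$, and the sum of $yy^{T}$ over all links is at most $4I$. Hence the second derivative of $f_i$ along any unit-speed line lies almost everywhere in $[2\mu-O(\theta),\,2\mu+L/2+O(\theta)]$. Since $\kappa\ge6$, this interval is contained in $[\mu,L]$ for small $\theta$. Thus $f_i$ is $(\mu,L)$-smooth.

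\textbf{The minimizer.} For $k\le2t$, the weights $\omega_{i,s,k}$ have mean one over $i$. When $\theta=0$, all links are active at $x^\circ$. The gradient $\nabla F(x^\circ)$ then lies in the span of the $v_{s,k}$, and its component along $v_{s,k}$ is
\[
cq^k\Big(2\mu+\frac L{16}\big(2-q-1/q\big)\Big)=0 .
\]
The final weight $1-q$ makes this formula valid for $k=2t$ as well. For $\theta>0$ we therefore have $\|\nabla F(x^\circ)\|=O(\theta)$, and strong convexity gives $\|x^*-x^\circ\|=O(\theta)$. In particular, $\|x^*\|\le B$ for small $\theta$.

\textbf{The error.} The projection of $x^\circ$ onto the span of $v_{s,t},\dots,v_{s,2t}$ has squared norm
\[
T=\frac{B^2}{2J}\,q^{2(t-1)}\,\frac{1-q^{2(t+1)}}{1-q^{4t}}\ge\frac{B^2}{4J}\,q^{2(t-1)} .
\]
Let $x$ be $(s,t)$-blind. If $\|x\|>2B$, then $\|x-x^*\|^2\ge B^2\ge T$. Otherwise $\sigma(x)\le3B$, so the projection of $x$ onto the same span has norm $O(\theta)$. Then $\|x-x^*\|\ge\sqrt T-O(\theta)\ge\sqrt{T/2}$ for small $\theta$. In both cases,
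\[
F(x)-F(x^*)\ge\frac\mu2\|x-x^*\|^2\ge\frac{\mu B^2}{16J}\,q^{2(t-1)} .
\]
Finally, $(\ln q)^2\le q+1/q-2=32/\kappa$, so $q\ge e^{-6/\sqrt\kappa}$. This proves the lemma.

\end{document}
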